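# Anything but logit! Causal inference with discrete semi-IVs and separable outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruneel-Zupanc (2023) identifies the effect of a binary treatment with two semi-instruments (semi-IVs), each excluded from one potential outcome. His argument needs monotonicity in both semi-IVs jointly. It also needs exact ties in the propensity score, which in practice calls for a continuous semi-IV. This paper determines when these requirements can be dropped, for semi-IVs on a finite grid that each favor their own alternative. If either direct effect may vary freely across response types, neither requirement can be dropped. If both direct effects are common across types (separability) and of unknown form, the answer depends on the first stage. Take an additive-index first stage whose link is continuous and strictly increasing from zero to one. If the link is not logistic, three suitably placed values of each semi-IV let a linear IV regression identify a convex average of complier effects. Monotonicity is then needed only in each semi-IV separately. If the link is logistic, no finite grid without ties identifies any convex average, even under joint monotonicity. I give a necessary and sufficient condition for general monotone first stages. I also answer his open question on semi-IV two-stage least squares: its weights can be negative.

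**Keywords:** semi-instrumental variable, discrete instrument, partial monotonicity, separability, logit.

## 1 Introduction

A semi-instrumental variable moves people into or out of treatment and is excluded from only one potential outcome. The size of the manufacturing sector, for example, may affect manufacturing earnings and leave other earnings alone. Bruneel-Zupanc (2023), henceforth BZ, shows that a pair of such variables can replace an instrument. A shift in one reveals the treated outcome of its compliers, and a shift in the other reveals the untreated outcome of its compliers. If the two groups coincide, the difference is a local average treatment effect (LATE).

Making the groups coincide has two costs, both of which BZ points out. First, everyone must rank all pairs of semi-IV values in the same way. This *joint monotonicity* rules out differences in how people trade one incentive against the other (Mogstad, Torgovitsky and Walters, 2021). Second, two environments must have exactly the same propensity score. Discrete semi-IVs generically produce no such *ties*, and BZ suggests interpolation or bounds for that case.

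Can these costs be avoided? In BZ's general model they cannot. On a finite grid, without joint monotonicity or without ties, no function of the data is guaranteed to be a convex average of treatment effects (Theorem 2).

For semi-parametric estimation, however, BZ adds *separability*: the mean direct effect of a semi-IV does not vary with a person's unobserved type. I show that this assumption can replace both requirements. The argument does not match complier groups. It adds up ordinary Wald contrasts, each contaminated by direct effects, with nonnegative weights chosen so that the contaminations cancel. The direct effects may have any functional form, and they remain unidentified.

Whether such weights exist depends only on the first stage. When they do not exist, no other method identifies a convex average either (Theorem 1). The table summarizes the results under separability. *Partial monotonicity* is monotonicity in each semi-IV separately, and "yes" means that a convex average of treatment effects is point identified.

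| First stage and grid | Partial monotonicity | Joint monotonicity, no ties |
|---|---|---|
| Two binary semi-IVs | No | No |
| Additive logit, any finite grid | No | No |
| Any other continuous link increasing from 0 to 1, suitable $3\times3$ grid | Yes | Yes |
| Lipschitz link, short index range on which it is not logistic, fine grid | No | Yes |

Under partial monotonicity, the exact condition is that a Perron root computed from the propensity scores be at least one (Theorem 3). The $3\times3$ designs need strong incentives (Theorem 4), but propensity scores near zero or one are not essential. If all scores lie within $\varepsilon$ of $1/2$, of order $1/\varepsilon$ values per semi-IV are necessary, and for some first stages sufficient (Theorem 5).

Under joint monotonicity, fine grids with a non-logistic Lipschitz link allow the weights to approach those of any given LATE within the range of the scores (Theorem 6). With linear direct effects and a linear index, enough randomly placed markets suffice for every continuous increasing link, logit included (Theorem 7).

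**Related Literature.** The closest work is BZ, whose model I use. Other results for included instruments also hold the propensity score fixed at some step, or bring in a fully excluded variable. The LATE result of Bruneel-Zupanc and Beyhum (2024) combines a homogeneous direct effect with a local irrelevance condition, which is a tie. Wang (2023) uses a second, excluded instrument. The main results of Pan, Wang, Zhang and Zhou (2024) use linear separable outcomes and continuous covariates. Brinch, Mogstad and Wiswall (2017) use separability with a discrete instrument that is fully excluded.

Studying linear combinations of potential treatments across response types follows Heckman and Pinto (2018) and Goff (2024b). The latter gives necessary and sufficient conditions for fully excluded instruments. Monotonicity in each instrument separately comes from Mogstad et al. (2021) and Goff (2024a). My criterion for an estimand is close to the "weakly causal" criterion of Blandhol, Bonney, Mogstad and Torgovitsky (2022). The tools are linear programming duality and Perron–Frobenius theory, the latter used much as in input–output analysis (Hawkins and Simon, 1949). The role of the logit reverses that in Chamberlain (2010), where it is the one link that permits identification in a two-period binary panel with bounded regressors.

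**Outline.** Section 2 sets out the model and an example. Section 3 contains the identification results. Section 4 treats estimation and BZ's question on two-stage least squares (2SLS). The Appendix proves a stability lemma.

## 2 Framework

### 2.1 The discrete semi-IV model

**Potential outcomes and semi-IVs.** All statements are conditional on covariates, which I omit. The semi-IVs $Z=(Z_0,Z_1)$ have finite support $\mathcal Z=\mathcal Z_0\times\mathcal Z_1$, where $\mathcal Z_d$ has $K_d\ge2$ points. When only their order matters, I write $z=(i,j)$ with $1\le i\le K_0$ and $1\le j\le K_1$. A person's *response type* is the map $R:\mathcal Z\to\{0,1\}$ that gives her treatment in each environment. We observe $Z$, $D=R(Z)$ and
$$Y=D\,Y_1(Z_1)+(1-D)\,Y_0(Z_0).$$
Write $P(z)=\mathbb E[R(z)]$ for the propensity score, $Q=1-P$, and $O=P/Q$ for the odds.

**Assumption 1 (Valid semi-IVs).** *$Z$ is independent of $(R,Y_0(\cdot),Y_1(\cdot))$, and outcomes are integrable. $P$ takes values in $(0,1)$, increases strictly in $z_1$ and decreases strictly in $z_0$.*

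**Assumption 2 (Monotonicity).** *One of the following is maintained.*

- *Partial monotonicity (PM): $R$ is nondecreasing in $z_1$ and nonincreasing in $z_0$.*
- *Joint monotonicity without ties (JM): $R(z)=1\{V\le P(z)\}$ with $V$ uniform on $(0,1)$, and $P$ is one-to-one.*

JM implies PM, and PM allows ties. Joint monotonicity with a tie is the case BZ has already solved.

**Assumption 3 (Separability).** *For $d=0,1$, $\ \mathbb E[Y_d(z_d)\mid R=r]=\mu_d(z_d)+k_d(r)$.*

The functions $\mu_d$ and $k_d$ are unrestricted, so people may select on levels and on gains. BZ states separability conditional on $V$, which implies Assumption 3. Conversely, any JM model satisfying Assumption 3 satisfies his version once $V$ is redrawn uniformly within the interval determined by $R$.

The reduced form $\bar Y(z)=\mathbb E[Y\mid Z=z]$ is then
$$\bar Y(z)=\mu_1(z_1)P(z)+\mu_0(z_0)Q(z)+\mathbb E[k_0(R)]+\mathbb E\big[R(z)\,(k_1-k_0)(R)\big].\tag{1}$$

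**Shifts.** A *shift* is an ordered pair $e=(z,z')$ of neighboring environments. Under PM, $z'$ is obtained by raising $z_1$ one step or lowering $z_0$ one step. Under JM, $z'$ has the next higher propensity score. Write $\nabla_ef=f(z')-f(z)$, so that $\nabla_eP>0$. In both cases the *admissible* types are the maps $r$ with $\nabla_er\ge0$ for every shift. The compliers of $e$ are those with $\nabla_eR=1$.

**Treatment parameters.** Let $\pi_r=\Pr(R=r)$ and
$$\Delta(r,z)=\mathbb E[Y_1(z_1)-Y_0(z_0)\mid R=r].$$
Fix $P$ and a set of assumptions. A *causal estimand* is a function of the distribution of $(Y,D,Z)$ that is a convex combination of the $\Delta(r,z)$ in every model with first stage $P$ satisfying those assumptions. The function may be nonlinear and the weights may depend on the model, so this is a weak requirement.

### 2.2 Example and discussion

Suppose that PM holds and the propensity scores are as follows.

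| $P(i,j)$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| $i=1$ | 0.4 | 0.6 | 0.9 |
| $i=2$ | 0.1 | 0.5 | 0.7 |

There are no ties. Put weights $5,6,2,3$ on the shifts
$$(1,2)\to(1,3),\quad(2,1)\to(2,2),\quad(2,1)\to(1,1),\quad(2,3)\to(1,3).$$
Dividing the weighted change in $\bar Y$ by the weighted change in $P$ gives
$$\beta=\frac{2\bar Y(1,1)-5\bar Y(1,2)+8\bar Y(1,3)-8\bar Y(2,1)+6\bar Y(2,2)-3\bar Y(2,3)}{5.1}.$$
Substitute (1) in the numerator. The coefficients of $\mu_1(1)$, $\mu_1(2)$ and $\mu_0(1)$ are
$$2(0.4)-8(0.1),\qquad-5(0.6)+6(0.5),\qquad2(0.6)-5(0.4)+8(0.1),$$
and all three vanish. The coefficients of $\mu_1(3)$ and $\mu_0(2)$ are $5.1$ and $-5.1$. Hence $\beta$ averages the effect $Y_1(3)-Y_0(2)$ over the four complier groups, with weights $5/17$, $8/17$, $2/17$ and $2/17$. No two of these groups were assumed to be comparable.

## 3 Identification

### 3.1 A necessary and sufficient condition

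**Balanced weights.** For nonnegative weights $c=(c_e)$, not all zero, define
$$\beta_c=\frac{\sum_ec_e\nabla_e\bar Y}{\sum_ec_e\nabla_eP},$$
$$\lambda_1(j)=\sum_ec_e\nabla_e\big(P\,1\{z_1=j\}\big),\qquad\lambda_0(i)=-\sum_ec_e\nabla_e\big(Q\,1\{z_0=i\}\big).$$
Call $c$ *balanced* if $\lambda_0\ge0$ and $\lambda_1\ge0$. The ratio $\beta_c$ is the slope in a just-identified IV regression of $Y$ on $D$. The instrument takes the value $\sum_ec_e\nabla_e1_{\{z\}}/\Pr(Z=z)$ at $z$.

**Masks.** A *mask* is a pair of functions $b_0,b_1\ge0$ such that
$$S(z)=b_0(z_0)Q(z)-b_1(z_1)P(z)\tag{2}$$
satisfies $\nabla_eS>0$ for every shift. It is a pattern of direct effects that can hide a positive treatment effect.

**Regular models.** Call a model *regular* if two conditions hold. First, $\pi_r>0$ for every admissible type. Second, there is a boundedly supported measure $\nu$, with at least two support points, such that the law of $Y_d(z_d)$ given $R=r$ is at least $\nu$ for all $d,z_d,r$. Nondegenerate binary or normal outcomes satisfy the second condition.

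**Theorem 1.** *Under Assumptions 1–3, with either PM or JM, exactly one of the following holds.*

*(a) Balanced weights $c$ exist. Then $\beta_c$ is a causal estimand. If $c$ is scaled so that $\sum_ec_e\nabla_eP=1$, and $w(r)=\sum_ec_e\nabla_er$, then*
$$\beta_c=\sum_{i,j}\lambda_0(i)\lambda_1(j)\,\mathbb E\big[w(R)\,\Delta(R,(i,j))\big].\tag{3}$$

*(b) A mask exists. Then every regular model is observationally equivalent to one in which all $\Delta(r,z)$ are strictly larger, and to one in which all are strictly smaller. No causal estimand exists.*

The proof needs three elementary facts.

**Lemma 1.** *(i) If $f>0$ and $\nabla_ef>0$ for all $e$, then $f$ is a combination of all admissible types with strictly positive coefficients. Every function on $\mathcal Z$ is a linear combination of admissible types.*

*(ii) There is a regular model with first stage $P$ in which each $Y_d(z_d)$ is Bernoulli$(1/2)$ given $R$.*

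*(iii) In a regular model, suppose that for all $z$*
$$\sum_r\pi_r\,r(z)\,g_1(r,z_1)=0,\qquad\sum_r\pi_r\,(1-r(z))\,g_0(r,z_0)=0.\tag{4}$$
*Then for small $|t|$ there is an observationally equivalent model, with the same $\pi$, in which $\mathbb E[Y_d(z_d)\mid R=r]$ is changed by $t\,g_d(r,z_d)$.*

*Proof.* (i) For small $\eta>0$, the function $f_\eta=f-\eta\sum_rr$ is positive and increases along shifts. Thus $f_\eta=\int_0^\infty1\{f_\eta>s\}\,ds$ is a nonnegative combination of admissible types, with total weight $\max f_\eta$. Now add back $\eta\sum_rr$. For arbitrary $f$, apply this to $f+CP$ and to $CP$ with $C$ large.

(ii) Take $f=P$ in (i). The total weight is below one for small $\eta$. Assign the remainder to the never-taker $r\equiv0$.

(iii) Let $\bar y$ be the mean of the normalized $\nu$, and set
$$\chi(dy)=\frac{(y-\bar y)\,\nu(dy)}{\int(y-\bar y)^2\,d\nu}.$$
This signed measure has mass zero, first moment one and a bounded density with respect to $\nu$. For small $|t|$, adding $t\,g_d(r,z_d)\chi$ to each conditional outcome law leaves a probability law. Couple the new laws in any way. By (4), the law of $(Y,D)$ given $Z=z$ is unchanged. ∎

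*Proof of Theorem 1.* For any real-valued $b_0,b_1$,
$$\sum_ec_e\nabla_eS=-\sum_ib_0(i)\lambda_0(i)-\sum_jb_1(j)\lambda_1(j).\tag{5}$$
Ville's theorem of the alternative says that, for a real matrix $A$, exactly one of two systems is solvable: $Ab>0$ with $b\ge0$, or $A^\top c\le0$ with $c\ge0$, $c\ne0$. Apply it to $b\mapsto(\nabla_eS)_e$. By (5), either a mask or balanced weights exist, and not both.

(a) By (1), the numerator of $\beta_c$ is
$$\sum_j\lambda_1(j)\mu_1(j)-\sum_i\lambda_0(i)\mu_0(i)+\mathbb E[w(R)(k_1-k_0)(R)].$$
Here $w\ge0$. Each of $\sum_j\lambda_1(j)$, $\sum_i\lambda_0(i)$ and $\mathbb E[w(R)]$ equals $\sum_ec_e\nabla_eP=1$. This gives (3).

(b) Fix a regular model and a constant $C$ with $S+C>0$. By Lemma 1(i), there are $h>0$ and $\kappa$ such that
$$S+C=\sum_r\pi_rh(r)\,r,\qquad-b_1P=\sum_r\pi_r\kappa(r)\,r.$$
The value of $\kappa$ at the never-taker is free. Choose it so that $\sum_r\pi_r(\kappa(r)-h(r))=-C$. Set
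$$g_1=b_1(z_1)+\kappa(r),\qquad g_0=-b_0(z_0)+\kappa(r)-h(r).$$
The two sums in (4) are $b_1P-b_1P=0$ and $-b_0Q-C+b_1P+S+C=0$. Both perturbations are separable, and $g_1-g_0=b_0+b_1+h>0$. Lemma 1(iii), with $t>0$ and with $t<0$, gives the two models.

Finally, start from the model in Lemma 1(ii). One distribution of the data is then generated both by a model with all effects positive and by one with all effects negative. So no causal estimand exists. ∎

**Discussion.** The construction in part (b) works for arbitrary real $b_0,b_1$ if $h$ may take either sign. The direct effects are therefore unidentified in every regular model, including in case (a). Balanced weights cancel them without recovering them.

### 3.2 Limits of identification

**Theorem 2.** *Under Assumption 1, with either PM or JM, no causal estimand exists in any of these cases.*

*(a) Separability is imposed on at most one potential outcome.*

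*(b) Separability is imposed on both, and $K_0=K_1=2$.*

*(c) Separability is imposed on both, and the first stage is an additive logit: $O(z)=e^{u_1(z_1)-u_0(z_0)}$ for some $u_0,u_1$.*

*Proof.* (a) By symmetry, suppose that $Y_0$ is unrestricted. Start from the model in Lemma 1(ii). Choose $b_1>0$ decreasing so fast that $f_i(j)=b_1(j)P(i,j)$ decreases strictly in $j$ for every $i$. As above, choose $\kappa$ with $\sum_r\pi_r\kappa(r)r=-b_1P$ and $\sum_r\pi_r\kappa(r)=0$.

For each $i$, an admissible type is untreated at $(i,j)$ exactly when $j\le\ell_i(r)$, for some $\ell_i(r)\in\{0,\dots,K_1\}$. Each value of $\ell_i(R)$ has positive probability by Assumption 1. With $f_i(K_1+1)=0$, define
$$h_i(r)=\frac{f_i(\ell)-f_i(\ell+1)}{\Pr(\ell_i(R)=\ell)}\quad\text{if }\ell_i(r)=\ell\ge1,$$
and $h_i(r)=1$ otherwise. Then $h_i>0$ and $\sum_r\pi_r(1-r(i,j))h_i(r)=f_i(j)$.

It follows that $g_1=b_1(j)+\kappa(r)$ and $g_0=\kappa(r)-h_i(r)$ satisfy (4). The first is separable, and $g_1-g_0>0$. Conclude as in Theorem 1(b).

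(b) Take $b_0(2)=b_1(2)=0$, $b_1(1)=Q(1,1)$ and $b_0(1)=P(1,1)+\eta$, with $|\eta|$ small. Then
$$S(2,1)<0,\qquad S(2,2)=0,\qquad S(1,1)=\eta\,Q(1,1),\qquad S(1,2)>0.$$
If $\eta$ has the sign of $P(1,1)-P(2,2)$, then $S$ orders the four points as $P$ does. So this is a mask.

(c) Take $b_d=e^{-u_d}-\eta\ge0$ with $\eta>0$ small. Since $e^{-u_0}Q=e^{-u_1}P$, we get $S=\eta(2P-1)$. So this is a mask. ∎

The logit case has a simple interpretation. Pay each treated person $e^{-u_1(z_1)}$ and charge each untreated person $e^{-u_0(z_0)}$. Everyone's treatment effect rises, yet the budget balances in every environment, so the reduced form does not move. What changes within each treatment arm can be attributed to selection.

### 3.3 Identification under partial monotonicity

This subsection maintains Assumption 1, Assumption 3 and PM.

**An eigenvalue condition.** Each shift contributes negatively to $\lambda$ at one semi-IV value and positively at two others. The question is whether the shifts can cover each other's deficits.

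A *plan* $\sigma$ assigns to each $j<K_1$ a distribution $\sigma_1(\cdot\mid j)$ on $\mathcal Z_0$, and to each $i<K_0$ a distribution $\sigma_0(\cdot\mid i)$ on $\mathcal Z_1$. Let
$$p_{ij}=\frac{P(i,j+1)}{P(i,j)},\qquad q_{ij}=\frac{Q(i+1,j)}{Q(i,j)}.$$
Define a nonnegative square matrix $A_\sigma$, indexed by the values $i<K_0$ of $Z_0$ and the values $j<K_1$ of $Z_1$:

- Row $j$ has $\sum_i\sigma_1(i\mid j)\,p_{ij}$ in column $j+1$, and $\sigma_1(i\mid j)(p_{ij}-1)$ in each column $i$.
- Row $i$ has $\sum_j\sigma_0(j\mid i)\,q_{ij}$ in column $i+1$, and $\sigma_0(j\mid i)(q_{ij}-1)$ in each column $j$.

Entries that would fall in the column of a top value are dropped, and all other entries are zero. Let $\rho(P)$ be the largest spectral radius of $A_\sigma$ over all plans.

**Theorem 3.** *A causal estimand exists if and only if $\rho(P)\ge1$. In that case some $\beta_c$ is a convex average of complier effects in the single environment $(K_0,K_1)$:*
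$$\beta_c=\sum_e(c_e\nabla_eP)\;\mathbb E\big[Y_1(K_1)-Y_0(K_0)\mid\nabla_eR=1\big],\qquad\sum_ec_e\nabla_eP=1.$$

*Proof.* Every $c\ge0$ can be written in terms of a plan and a row vector $y\ge0$. The shift $(i,j)\to(i,j+1)$ gets weight $y_j\sigma_1(i\mid j)/P(i,j)$. The shift $(i+1,j)\to(i,j)$ gets weight $y_i\sigma_0(j\mid i)/Q(i,j)$.

Substituting, $\lambda$ equals $yA_\sigma-y$ at the non-top values and is nonnegative at the two top values. So balanced weights exist exactly when $yA_\sigma\ge y$ for some $\sigma$ and some nonzero $y\ge0$. This inequality gives $yA_\sigma^n\ge y$ for all $n$, and hence $\rho(P)\ge1$.

Conversely, suppose that some plan has spectral radius at least one. The plan that puts all mass on top values has a strictly triangular matrix, with spectral radius zero. By continuity, some mixture of the two plans has spectral radius exactly one.

By the Perron–Frobenius theorem, a nonnegative matrix has a nonzero, nonnegative left eigenvector for its spectral radius (Horn and Johnson, 2013, Chapter 8). Take this vector as $y$. Then $\lambda$ vanishes except at the top values, and (3) gives the formula. ∎

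**Three values.** Since $S=b_0-(b_0+b_1)P=(b_0+b_1)Q-b_1$, a nonnegative pair is a mask under PM exactly when
$$(b_0+b_1)P\ \text{ decreases strictly in }j,\qquad(b_0+b_1)Q\ \text{ decreases strictly in }i.\tag{6}$$
In particular, both functions in a mask decrease strictly, so they are positive below their top values.

On a $3\times3$ grid, define
$$\Omega=\frac{O(1,1)\,O(2,2)}{O(1,2)\,O(2,1)},\qquad\theta=\min_{i,j\in\{1,2\}}\min\Big\{1-\frac{Q(i,3)}{Q(i,j)},\ 1-\frac{P(3,j)}{P(i,j)}\Big\}.$$
The cross-ratio $\Omega$ equals one under the logit. The number $\theta$ measures the strength of the top values. Raising a semi-IV to its top value converts at least a share $\theta$ of those who chose the other alternative.

**Theorem 4.** *If $\theta^4\max\{\Omega,1/\Omega\}\ge1$, then $\rho(P)\ge1$.*

*Proof.* Suppose that a mask exists, and let $i,j\in\{1,2\}$. Compare $(i,j)$ with $(i,3)$ and with $(3,j)$ in (6). Since $b_d(3)\ge0$,
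$$b_1(j)P(i,j)>\theta\,b_0(i)Q(i,j),\qquad b_0(i)Q(i,j)>\theta\,b_1(j)P(i,j).$$
So the four numbers $b_1(j)O(i,j)/b_0(i)$ lie in $(\theta,1/\theta)$. Their cross-ratio is $\Omega$, which must therefore lie in $(\theta^4,\theta^{-4})$. This contradicts the hypothesis. Theorems 1 and 3 finish the proof. ∎

Call a link $F$ *logistic* on an interval if $\log(F/(1-F))$ is affine there. I will use the following fact twice.

> **(★)** Let $I_0,I_1$ be nondegenerate intervals. If $F$ is continuous, takes values in $(0,1)$ and is not logistic on $I_1-I_0$, then each interval has two interior points such that the odds of $F(z_1-z_0)$ have cross-ratio different from one.

Indeed, suppose that all these cross-ratios equal one, and let $\phi$ be the log odds. The pairs $z_1,z_1+a$ and $z_0,z_0+a$ give $\phi(t+a)+\phi(t-a)=2\phi(t)$ for every interior $t$ and all small $a$. A continuous function with this property is affine.

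**Corollary (The logit is the only exception).** *Let $F$ be continuous and strictly increasing from $\mathbb R$ onto $(0,1)$. Measure the semi-IVs in index units, so that $P(z)=F(z_1-z_0)$. Under Assumptions 1 and 3, the following are equivalent.*

1. *$F$ is not logistic.*
2. *Some $3\times3$ grid admits a causal estimand under PM.*
3. *Some finite grid admits a causal estimand under JM.*

*When they hold, the grids in 2 include a nonempty open set.*

*Proof.* If $F$ is not logistic, use (★) to choose the two lower values of each semi-IV with $\Omega\ne1$. As the top values grow, $\theta\to1$. So the condition of Theorem 4 holds strictly at some finite top values, and hence on an open set of grids. That set contains grids without ties, and an estimand that is causal under PM is causal under JM. Thus 1 implies 2 and 3. Theorem 2(c) gives the converses. ∎

**Strength against support size.** When $\Omega$ is close to one, Theorem 4 needs some extreme propensity scores. More support points can take their place, and the next result gives the order of the trade-off.

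**Theorem 5.** *(a) If $\prod_{j<K_1}\max_ip_{ij}<2$ and $\prod_{i<K_0}\max_jq_{ij}<2$, no causal estimand exists.*

*(b) For $0<\varepsilon\le1/4$, let $K(\varepsilon)$ be the least $K$ such that some $K\times K$ first stage with values in $[\frac12-\varepsilon,\frac12+\varepsilon]$ admits a causal estimand. Then*
$$\frac1{7\varepsilon}<K(\varepsilon)\le\frac4\varepsilon+3.$$

*Proof.* (a) Choose numbers $a_j>\max_ip_{ij}$ whose product is at most 2. Set $b_1(j)=\prod_{j\le l<K_1}a_l-1\in[0,1]$, and define $b_0$ in the same way from $q$. For $j<K_1$, using $b_0\le1$ and $a_j>1$,
$$b_0(i)+b_1(j)=a_j\big(1+b_1(j+1)\big)-\big(1-b_0(i)\big)\ge a_j\big(b_0(i)+b_1(j+1)\big).$$
The left side is positive and $a_jP(i,j)>P(i,j+1)$. This gives the first half of (6), and the second half is symmetric.

(b) Every $p_{ij}$ and $q_{ij}$ is at most $(1+2\varepsilon)/(1-2\varepsilon)$. The logarithm of this bound is convex in $\varepsilon$, so it is at most $4\varepsilon\log3$ for $\varepsilon\le1/4$. If $K\le1/(7\varepsilon)$, both products in (a) are at most $3^{4/7}<2$. This proves the lower bound.

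For the upper bound, let $m=\lceil2/\varepsilon\rceil$ and $K=2m+1$. Take $P(i,j)=F(j-i)$, where $F$ increases strictly, stays in the required range and satisfies
$$F(m+1)-F(m)=F(-m)-F(-m-1)=\varepsilon/2.$$
Suppose that a mask exists. For $1\le i\le m$ and $j=i+m$, condition (6) gives
$$b_1(j)>b_1(j+1)+\tfrac\varepsilon2\,b_0(i).$$
Sum over $i$ and use that $b_0$ decreases. This yields
$$b_1(m+1)>\tfrac{m\varepsilon}2\,b_0(m+1)\ge b_0(m+1).$$
The symmetric argument along $i=j+m$ yields $b_0(m+1)>b_1(m+1)$, a contradiction. ∎

Part (a) also covers local variation. Suppose that $P$ is Lipschitz and bounded away from zero and one. Then the logarithms of the two products are bounded by a constant times the ranges of the semi-IVs. Over a short enough range, no grid works under PM, however fine it is.

### 3.4 Identification under joint monotonicity

Under JM, a short range is no obstacle. The researcher can also choose the environment and, approximately, the weights. Write $\mathrm{MTE}(v,z)=\mathbb E[Y_1(z_1)-Y_0(z_0)\mid V=v]$ for the marginal treatment effect (Heckman and Vytlacil, 2005).

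**Fine grids.** Let $I_0,I_1$ be nondegenerate compact intervals and let $P(z)=F(z_1-z_0)$. Suppose that on $I_1-I_0$ the link $F$ is Lipschitz, strictly increasing, valued in $(0,1)$ and not logistic. A grid has *mesh* $\delta$ if $\mathcal Z_d\subset I_d$ and every point of $I_d$ is within $\delta$ of $\mathcal Z_d$.

**Theorem 6.** *There are $\delta_0,C>0$, depending only on $F,I_0,I_1$, with the following property. Let Assumptions 1 and 3 and JM hold on a grid of mesh $\delta\le\delta_0$. Fix $z^*\in\mathcal Z$ and two attained propensity scores with $v'-v>C\delta$. Then there are weights $c$, depending only on these choices and on $P$, such that*
$$\beta_c=\int\omega(u)\,\mathrm{MTE}(u,z^*)\,du,$$
*where $\omega$ is a probability density and*
$$\int\Big|\omega(u)-\frac{1\{v<u\le v'\}}{v'-v}\Big|\,du\le\frac{C\delta}{v'-v}.$$

The equality is exact at every such mesh. It needs no bound on the outcomes and no smoothness of $\mu_d$ or $k_d$. The proof rests on the following lemma, which is proved in the Appendix.

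**Lemma 2.** *There are $\delta_0,C'>0$, depending only on $F,I_0,I_1$, with the following property. On a grid without ties and of mesh $\delta\le\delta_0$, let $b_0,b_1$ be real-valued with $b_d(z_d^*)=0$. If $S$ in (2) satisfies $\nabla_eS\ge-\nabla_eP$ for every JM shift, then $|b_0|,|b_1|\le C'\delta$.*

*Proof of Theorem 6.* Identify a vector $(c_e)$ with the step function equal to $c_e$ on $(P(z),P(z')]$ for each $e=(z,z')$. A person with $V=u$ then receives weight $w(R)=c(u)$ in (3).

Let $\mathcal S$ be the linear space of vectors $s=(\nabla_eS/\nabla_eP)_e$ generated by real-valued $b_0,b_1$ that vanish at $z^*$. Define the polyhedral cone
$$\mathcal C=\Big\{c\ge0:\ \int c\,s=0\ \text{ for all }s\in\mathcal S\Big\}.$$
By (5), for $c\in\mathcal C$ each $\lambda_d$ vanishes away from $z_d^*$. So any $c\in\mathcal C$ with $\int c=1$ is balanced and satisfies $\beta_c=\int c(u)\,\mathrm{MTE}(u,z^*)\,du$.

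Let $f$ be the uniform density on $(v,v']$. The polar cone of $\mathcal C$ is $\{g:\ g\le s\text{ for some }s\in\mathcal S\}$. Linear programming duality therefore gives
$$\min_{c\in\mathcal C}\|f-c\|_1=\max\Big\{\int fg:\ |g|\le1,\ \ g\le s\text{ for some }s\in\mathcal S\Big\}.$$
For any feasible $g$, we have $s\ge g\ge-1$. Lemma 2 then gives $|S|\le C'\delta$. The integral of $s$ over $(v,v']$ telescopes, so
$$\int fg\le\int fs\le\frac{2C'\delta}{v'-v}.$$
Take $C=4C'$. The minimizer $c$ is within $1/2$ of $f$, so it is nonzero. Rescaling it to a density at most doubles its distance from $f$. ∎

**Scattered markets with linear direct effects.** In BZ's application, the semi-IVs vary across finitely many markets that do not form a grid. His estimator also takes the direct effects to be linear, $\mu_d(z_d)=\gamma_dz_d$. Equation (1) and the JM shifts make sense on any finite support, and linearity defines the MTE at every $z^*\in\mathbb R^2$.

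**Theorem 7.** *Let $P(z)=F(z_1-z_0)$, with $F$ continuous, strictly increasing and valued in $(0,1)$. Draw $N$ markets independently from a positive density on a rectangle, and fix $z^*\in\mathbb R^2$. Suppose that Assumptions 1 and 3 and joint monotonicity hold on these markets, with linear $\mu_d$. Then there are $C,\eta>0$, not depending on $N$, such that with probability at least $1-Ce^{-\eta N}$, some $\beta_c$ is a convex average of $\mathrm{MTE}(\cdot,z^*)$. The weights depend only on $z^*$, the markets and $P$.*

*Proof.* Almost surely there are no ties. By (1), the Wald ratio $\nabla_e\bar Y/\nabla_eP$ is the mean effect for the compliers of $e$, evaluated in the environment
$$\zeta_e=\Big(\frac{\nabla_e(z_0Q)}{\nabla_eQ},\ \frac{\nabla_e(z_1P)}{\nabla_eP}\Big).$$
By linearity and separability, it suffices that $z^*$ lie in the convex hull of the $\zeta_e$.

If it does not, some unit vector $\xi$ has $\xi\cdot(\zeta_e-z^*)>0$ for all $e$. Equivalently,
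$$S_\xi(z)=\xi_1(z_1-z_1^*)P(z)-\xi_0(z_0-z_0^*)Q(z)$$
increases strictly with $P$ across the markets.

Now fix any unit vector $\xi$. Along the line $z_1-z_0=t$, the function $S_\xi$ has slope $\xi_1F(t)-\xi_0(1-F(t))$, which vanishes for at most one $t$. So two interior points of the rectangle have the same $P$ and different $S_\xi$. After a small move of one point, $P$ and $S_\xi$ rank them in strictly opposite orders.

This reversal persists on two small balls around the points, and for all directions near $\xi$. By compactness of the unit circle, finitely many pairs of balls cover every direction. If each ball contains a market, no separating $\xi$ exists. The probability that some ball is empty is at most $Ce^{-\eta N}$. ∎

Theorem 7 includes the logit. The mask in Theorem 2(c) is exponential in the index, and linearity rules it out.

## 4 Estimation

### 4.1 IV regression with balanced weights

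Suppose that Assumptions 1 and 3 and PM hold, that $\rho(P)>1$, and that outcomes have finite variance. Split an i.i.d. sample of size $n$ in half.

1. On the first half, estimate $P$ by cell frequencies.
2. Choose $\hat c\ge0$, summing to one, to maximize the smallest estimated entry of $\lambda$. This is a linear program.
3. On the second half, estimate $\beta_{\hat c}$ by replacing $\bar Y$ and $P$ with cell means.

**Proposition 1.** *With probability tending to one exponentially fast, $\hat c$ is balanced for the true $P$, so $\beta_{\hat c}$ is exactly a convex average of treatment effects. The estimator differs from $\beta_{\hat c}$ by $O_p(n^{-1/2})$.*

*Proof.* Mix a maximizing plan with a little of the uniform plan. The resulting matrix is irreducible and has spectral radius above one, so its left Perron vector is strictly positive. By the proof of Theorem 3, some $c$ summing to one has every entry of $\lambda$ at least $\eta>0$.

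For any $c$ summing to one, replacing $P$ by $\hat P$ changes each entry of $\lambda$ by at most $2\max|\hat P-P|$. So $\hat c$ is balanced whenever $\max|\hat P-P|<\eta/4$. By Hoeffding's inequality, this fails with exponentially small probability.

Finally, cell means are root-$n$ consistent, and the denominator of $\beta_{\hat c}$ is at least $\min_e\nabla_eP>0$. ∎

This is a statement about a fixed first stage. It does not bound the variance across designs, and the variance can be large when the weights rely on shifts with few compliers.

### 4.2 Two-Stage Least Squares with semi-IVs

BZ proposes regressing $Y$ on $(1,D,DZ_1,(1-D)Z_0)$ with instruments $(1,P,PZ_1,QZ_0)$. The coefficient on $D$ is his estimate of the effect at $z=(0,0)$. He leaves open whether this estimator has a convex-average interpretation when effects are heterogeneous. It does not, even with the semi-IV distribution and selection rule of his own 2SLS simulations.

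**Proposition 2.** *Let $(Z_0,Z_1)$ be centered, nondegenerate and jointly normal with equal variances. Let $P=\Phi(\tau(Z_1-Z_0))$ with $\tau>0$. Assume exogeneity, joint monotonicity and separability with linear direct effects, and use the true $P$ in the instruments. Then the population coefficient on $D$ is $\int\omega(v)\,\mathrm{MTE}(v,(0,0))\,dv$, where $\int\omega=1$ and $\omega(v)<0$ for all $v<1$ close enough to one.*

*Proof.* The instruments are the conditional means of the regressors. So the coefficient is $\mathbb E[\psi Y]/\mathbb E[\psi^2]$, where $\psi$ is the residual from projecting $P$ on $(1,PZ_1,QZ_0)$.

Let $T=Z_1-Z_0$ and $W=Z_1+Z_0$, which are independent. Let $p=P-\frac12$, an odd function of $T$. The projection space is spanned by $1$ and by
$$A=PZ_1+QZ_0=W/2+Tp,\qquad B=PZ_1-QZ_0=T/2+Wp.$$
By symmetry, both $p$ and $B$ are orthogonal to $1$ and to $A$. Hence
$$\psi=p-aB,\qquad a=\frac{\mathbb E[pT]}{2\,\mathbb E[B^2]}>0.$$
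The reduced form is a linear combination of $1$, $PZ_1$ and $QZ_0$, plus $\int_0^P\mathrm{MTE}(v,(0,0))\,dv$. Therefore
$$\omega(v)=\frac{\mathbb E[\psi\,1\{P\ge v\}]}{\mathbb E[\psi^2]},$$
which integrates to one. Since $\mathbb E[\psi\mid T]=p-aT/2<0$ for $T>1/a$, we have $\omega(v)<0$ for $\Phi(\tau/a)<v<1$. ∎

An MTE that is positive everywhere, and large enough on that interval, thus produces a negative coefficient. This can happen even when both direct effects are zero, so that both variables are valid instruments.

## 5 Conclusion

With discrete semi-IVs and unrestricted direct effects, BZ's requirements of joint monotonicity and exact ties cannot be dropped. Under separability both can go, provided that the first stage passes a check that is a linear program. Among additive-index first stages with a continuous link increasing from zero to one, the logit is the only one that fails this check on every finite grid without ties.

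The results have three limits. The identified parameter is a convex average whose weights are constrained by the first stage. The negative results concern point identification and leave room for informative bounds. Finally, the treatment is binary, and the corresponding question for three or more alternatives is not addressed here.

## Appendix: Proof of Lemma 2

Write $x=z_1$, $y=z_0$, $t=x-y$ and $O(t)=F(t)/(1-F(t))$. Let $M$ be the largest value of $|b_0|$ and $|b_1|$, and put $\bar\delta=(M+1)\delta$. The symbol $\lesssim$ hides constants that depend only on $F,I_0,I_1$.

**Step 1: an approximate functional equation.** The grid has no ties, and $S+P$ does not decrease along shifts. So $S+P=G(t)$ on the grid, for a nondecreasing $G$ with $|G|\le M+1$. Extend $G$ to $\mathbb R$ with the same properties. Extend each $b_d$ to $I_d$ by its value at a nearest grid point. On $I_1\times I_0$, define
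$$E(x,y)=b_0(y)(1-F(t))-b_1(x)F(t)+F(t)-G(t).$$
This vanishes on the grid. Moving to the nearest grid point leaves $b_0$ and $b_1$ unchanged and moves $t$ by at most $2\delta$. With $L$ the Lipschitz constant of $F$,
$$|E(x,y)|\le H(t):=2(2M+1)L\delta+G(t+2\delta)-G(t-2\delta).$$
Since $G$ is monotone and bounded,
$$\int_{\mathbb R}\big[G(t+2\delta)-G(t-2\delta)\big]\,dt\le8\bar\delta.$$
Hence $\int_{I_1-I_0}H\lesssim\bar\delta$.

**Step 2: moving along a level line.** For a real number $a$, let
$$d_1(x)=b_1(x+a)-b_1(x),\qquad d_0(y)=b_0(y+a)-b_0(y).$$
The points $(x,y)$ and $(x+a,y+a)$ have the same $t$. Subtract the two values of $E$ and divide by $1-F(t)$. Whenever both points lie in $I_1\times I_0$,
$$|d_1(x)\,O(x-y)-d_0(y)|\lesssim H(x-y).\tag{7}$$

**Step 3: using the non-logistic link.** By (★), there are interior points $x'<x''$ and $y'<y''$ whose odds have cross-ratio different from one. The continuous functions $O(x'-\cdot)$ and $O(x''-\cdot)$ are then linearly independent on $J=[y',y'']$. Let $a_0>0$ be the least distance from these four points to the endpoints of their intervals. Take $|a|\le a_0$.

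Apply (7) at $x'$ and at $x''$, subtract, and integrate over $J$:
$$\int_J\big|d_1(x')\,O(x'-y)-d_1(x'')\,O(x''-y)\big|\,dy\lesssim\bar\delta.$$
By linear independence and equivalence of norms in two dimensions, $|d_1(x')|\lesssim\bar\delta$. Three more uses of (7) follow, with $O$ bounded above and away from zero throughout.

- Integrating over $J$ at $x=x'$ gives $\int_J|d_0|\lesssim\bar\delta$.
- Integrating over $J$ at any $x$ with $x,x+a\in I_1$ then gives $|d_1(x)|\lesssim\bar\delta$.
- Integrating over $x\in[x',x'']$ at any $y$ with $y,y+a\in I_0$ then gives $|d_0(y)|\lesssim\bar\delta$.

**Step 4: conclusion.** Any point of $I_d$ can be reached from $z_d^*$ in at most $\lceil|I_d|/a_0\rceil$ steps of length at most $a_0$. Since $b_d(z_d^*)=0$, Step 3 gives $M\le C''(M+1)\delta$ for a constant $C''$. For $\delta\le\delta_0:=1/(2C'')$, this implies $M\le2C''\delta$. ∎
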